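# A SHORT PROOF THAT COMPRESSIVE PCA RECOVERS THE PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pourkamali Anaraki and Hughes showed that principal components can be recovered from Gaussian compressive measurements by multiplying each measurement by its own measurement matrix and applying ordinary PCA. We give a short, self-contained proof of their theorem, with the same constants and with almost sure convergence of both the covariance estimate and its eigenvectors. We write down the fourth moment of a single scalar measurement and differentiate it twice with respect to the signal. This replaces the entry-by-entry computation in earlier proofs, and it needs no case distinction, change of basis, or multivariate moment formula. As an application, the same lines give the known extension to non-Gaussian measurement matrices.

***Index Terms*—** Compressive sensing, Principal component analysis, Random projections, Covariance estimation, Polarization

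## 1. INTRODUCTION

When high-dimensional signals are seen only through a few random linear measurements, one would like to estimate their principal components (PCs) without reconstructing the signals. Qi and Hughes [1] did this by applying Principal Component Analysis (PCA) to random orthogonal projections of the data, at the cost of one matrix inversion per sample. Pourkamali Anaraki and Hughes [2] showed that the inversion can be dropped. By their main theorem, the rescaled covariance matrix of the back-projected measurements tends to the true covariance matrix plus an explicit multiple of the identity.

The work in that theorem lies in one expectation, which is of degree four in the measurement matrix. In [2] it is found from a table of mixed moments of matrix entries. In this paper, we obtain it from the fact that a standard normal scalar has fourth moment 3. The whole computation is the three displays (4)–(6) below.

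Section 2 fixes the model and discusses the existing proofs. Section 3 proves the theorems of [2] on the center and on the PCs. Section 4 applies the argument to other measurement distributions.

## 2. NOTATION AND RELATION TO PRIOR WORK

We use the model of [2]. The data samples are

$$\mathbf{x}_i=\bar{\mathbf{x}}+\sum_{j=1}^d w_{ij}\sigma_j\mathbf{v}_j+\mathbf{z}_i\in\mathbb{R}^p,\qquad i=1,2,\dots,$$

where the PCs $\mathbf{v}_1,\dots,\mathbf{v}_d$ are orthonormal, $\sigma_1>\dots>\sigma_d>0$, $w_{ij}\sim\mathcal{N}(0,1)$, and $\mathbf{z}_i\sim\mathcal{N}(\mathbf{0},\frac{\epsilon^2}{p}\mathbf{I})$. We put $\mathbf{C}_{\rm true}\triangleq\sum_j\sigma_j^2\mathbf{v}_j\mathbf{v}_j^T$. The measurements are $\mathbf{y}_i=\mathbf{R}_i^T\mathbf{x}_i$, where $\mathbf{R}_i\in\mathbb{R}^{p\times m}$, $m\ge1$, has i.i.d. $\mathcal{N}(0,\frac1p)$ entries. All the $w_{ij}$, $\mathbf{z}_i$ and $\mathbf{R}_i$ are independent.

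We drop the index $i$ for a generic sample. The columns of $\mathbf{R}$ are $\mathbf{r}_1,\dots,\mathbf{r}_m$, and $\mathbf{r}$ stands for any one of them. Since $\mathbb{E}[\mathbf{r}\mathbf{r}^T]=\frac1p\mathbf{I}$, for fixed $\mathbf{a}\in\mathbb{R}^p$ we have

$$\mathbf{R}\mathbf{R}^T\mathbf{a}=\sum_{k=1}^m(\mathbf{r}_k^T\mathbf{a})\,\mathbf{r}_k,\quad\text{a sum of $m$ i.i.d. vectors with mean }\ \mathbf{a}/p. \tag{1}$$

The proof in [2] computes the cross-moment matrix of every pair of columns of $\mathbf{R}\mathbf{R}^T$, treating five kinds of entries. It then sums these matrices twice, once for the signal and once for the noise. The result was extended to sparse measurement matrices in [3]. Pourkamali-Anaraki [4] later avoided the split into signal and noise by holding the data fixed, but kept the five cases. For orthogonal projections, Azizyan, Krishnamurthy and Singh [5] computed the analogous bias through Beta distributions and also obtained convergence rates.

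The required expectation is also a classical moment of the Wishart matrix $\mathbf{R}\mathbf{R}^T$. Hagedorn [6] derives it by splitting into columns as in (1) and evaluating a fourth moment with four indices in four cases. One can skip the cases by quoting Isserlis' theorem [7], but that theorem contains the formula to be proved, and its recent short proof [8] rests on the invariant tensor theorem for the orthogonal group. Two further routes are folklore. One rotates the signal onto a coordinate axis, evaluates three kinds of entries, and rotates back. The other uses multivariate Gaussian integration by parts. Our proof needs none of these tools.

We borrow the fixing of the data from [4], and the splitting into columns is as in [6]. Differentiating a directional moment is a form of polarization, which is an old device. It is used for spherical designs by Venkov [9], and Kan [10] derives mixed normal moments from moments of linear combinations. Closest to our use of it, Arora, Ge, Moitra and Sachdeva [11, Sec. 2.1] take the Hessian of a directional fourth cumulant in independent component analysis. We claim no novelty for this device or for the limiting formulas. Our contribution is the resulting proof of the theorems in [2] and [4].

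## 3. COMPRESSIVE PCA FROM ONE SCALAR MOMENT

We first recover the center. Next we record the standard fact that turns convergence of matrices into convergence of eigenvectors, a step left implicit in [2]. We then prove the main theorem.

**Theorem 1** ([2, Theorem 1]). *In the model of Section 2, $\frac{p}{m}\frac1n\sum_{i=1}^n\mathbf{R}_i\mathbf{y}_i\to\bar{\mathbf{x}}$ almost surely as $n\to\infty$.*

*Proof.* By (1) and the independence of $\mathbf{x}$ and $\mathbf{R}$, we have $\mathbb{E}[\mathbf{R}\mathbf{y}]=\frac mp\bar{\mathbf{x}}$. Apply the strong law of large numbers. $\square$

**Lemma 2.** *Let $\mathbf{A}_n\to\mathbf{A}$ be real symmetric $p\times p$ matrices. Suppose that the $j$-th largest eigenvalue of $\mathbf{A}$ is simple, with unit eigenvector $\mathbf{v}$. Then any unit eigenvectors for the $j$-th largest eigenvalues of the $\mathbf{A}_n$ converge to $\mathbf{v}$ up to sign.*

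*Proof.* The argument is given in the Appendix. $\square$

**Theorem 3** ([2, Theorem 3]). *In the model of Section 2 with $\bar{\mathbf{x}}=\mathbf{0}$, almost surely as $n\to\infty$,*

$$\widehat{\mathbf{C}}_n\triangleq\frac{p^2}{m^2+m}\,\frac1n\sum_{i=1}^n\mathbf{R}_i\mathbf{y}_i\mathbf{y}_i^T\mathbf{R}_i^T\ \longrightarrow\ \mathbf{C}_{\rm true}+\alpha\mathbf{I}, \tag{2}$$

*where*

$$\alpha\triangleq\frac{\sum_{j=1}^d\sigma_j^2}{m+1}+\frac{m+p+1}{(m+1)p}\,\epsilon^2 . \tag{3}$$

*Moreover, for $j=1,\dots,d$, the $j$-th leading unit eigenvector of $\widehat{\mathbf{C}}_n$ converges almost surely to $\mathbf{v}_j$ up to sign.*

*Proof.* For every $\mathbf{a}\in\mathbb{R}^p$, the scalar $\mathbf{r}^T\mathbf{a}$ is $\mathcal{N}(0,\|\mathbf{a}\|^2/p)$, so

$$p^2\,\mathbb{E}\big[(\mathbf{r}^T\mathbf{a})^4\big]=3\|\mathbf{a}\|^4. \tag{4}$$

Take the Hessian of both sides with respect to $\mathbf{a}$. This commutes with $\mathbb{E}$, because $(\mathbf{r}^T\mathbf{a})^4$ is a polynomial in $\mathbf{a}$ with integrable coefficients. The Hessians of $(\mathbf{r}^T\mathbf{a})^4$ and $\|\mathbf{a}\|^4$ are $12(\mathbf{r}^T\mathbf{a})^2\mathbf{r}\mathbf{r}^T$ and $8\mathbf{a}\mathbf{a}^T+4\|\mathbf{a}\|^2\mathbf{I}$, so

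$$p^2\,\mathbb{E}\big[(\mathbf{r}^T\mathbf{a})^2\,\mathbf{r}\mathbf{r}^T\big]=2\mathbf{a}\mathbf{a}^T+\|\mathbf{a}\|^2\mathbf{I}. \tag{5}$$

Now multiply the sum (1) by its transpose. The $m$ terms with equal indices are given by (5), and each of the other $m^2-m$ terms has mean $\mathbf{a}\mathbf{a}^T/p^2$ by independence. Adding them gives

$$p^2\,\mathbb{E}\big[\mathbf{R}\mathbf{R}^T\mathbf{a}\mathbf{a}^T\mathbf{R}\mathbf{R}^T\big]=(m^2+m)\,\mathbf{a}\mathbf{a}^T+m\|\mathbf{a}\|^2\mathbf{I}. \tag{6}$$

Since $\mathbf{x}$ is independent of $\mathbf{R}$, we may put $\mathbf{a}=\mathbf{x}$ in (6) and average over $\mathbf{x}$. The summands in (2) are i.i.d., and they are integrable because $\mathbb{E}\|\mathbf{R}\|^4\,\mathbb{E}\|\mathbf{x}\|^2<\infty$. By the strong law of large numbers, almost surely,

$$\widehat{\mathbf{C}}_n\ \longrightarrow\ \mathbb{E}[\mathbf{x}\mathbf{x}^T]+\frac{\mathbb{E}\|\mathbf{x}\|^2}{m+1}\,\mathbf{I}. \tag{7}$$

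In our model, $\mathbb{E}[\mathbf{x}\mathbf{x}^T]=\mathbf{C}_{\rm true}+\frac{\epsilon^2}{p}\mathbf{I}$ and $\mathbb{E}\|\mathbf{x}\|^2=\sum_j\sigma_j^2+\epsilon^2$, so the limit is $\mathbf{C}_{\rm true}+\alpha\mathbf{I}$. For $j\le d$, its $j$-th largest eigenvalue $\sigma_j^2+\alpha$ is simple with eigenvector $\mathbf{v}_j$, and Lemma 2 applies. $\square$

The form of the data model enters only after (7). Thus (7) holds for any i.i.d. data with a finite second moment that are independent of the measurement matrices.

The span of the last $p-d$ eigenvectors of $\widehat{\mathbf{C}}_n$ is the orthogonal complement of the first $d$, so it converges to the null space of $\mathbf{C}_{\rm true}$. Also, subtracting the sample mean of $\{\mathbf{R}_i\mathbf{y}_i\}_{i=1}^n$ before forming $\widehat{\mathbf{C}}_n$ does not change the limit, since that mean tends to zero by Theorem 1.

## 4. APPLICATION TO NON-GAUSSIAN MEASUREMENTS

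Gaussianity of $\mathbf{R}$ was needed only for (4). For another distribution, it is enough to replace the right side of (4). This also shows that (4) is exactly the property on which (6) depends.

**Proposition 4.** *Let the columns of $\mathbf{R}$ be i.i.d. copies of any random vector $\mathbf{r}$ with $\mathbb{E}[\mathbf{r}\mathbf{r}^T]=\frac1p\mathbf{I}$ and $\mathbb{E}\|\mathbf{r}\|^4<\infty$. Put $q(\mathbf{a})\triangleq p^2\,\mathbb{E}[(\mathbf{r}^T\mathbf{a})^4]$, and let $\nabla^2q$ be its Hessian. Then*

$$p^2\,\mathbb{E}\big[\mathbf{R}\mathbf{R}^T\mathbf{a}\mathbf{a}^T\mathbf{R}\mathbf{R}^T\big]=\frac{m}{12}\nabla^2q(\mathbf{a})+(m^2-m)\,\mathbf{a}\mathbf{a}^T. \tag{8}$$

*In particular, (6) holds for all $\mathbf{a}$ if and only if (4) does.*

*Proof.* The left side of (5) equals $\frac1{12}\nabla^2q(\mathbf{a})$, so the step from (5) to (6) gives (8). Hence (4) implies (6). Conversely, (6) and (8) together give (5). Multiplying (5) by $\mathbf{a}^T$ on the left and by $\mathbf{a}$ on the right gives (4). $\square$

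For example, let the entries of $\mathbf{R}$ be i.i.d. with mean zero, variance $1/p$ and fourth moment $(3+\kappa)/p^2$. This includes sparse random projections. Fourth cumulants of independent scalars add, so $q(\mathbf{a})=3\|\mathbf{a}\|^4+\kappa\sum_l a_l^4$. Then (8) reads

$$\frac{p^2}{m^2+m}\,\mathbb{E}\big[\mathbf{R}\mathbf{R}^T\mathbf{a}\mathbf{a}^T\mathbf{R}\mathbf{R}^T\big]=\mathbf{a}\mathbf{a}^T+\frac{\|\mathbf{a}\|^2\mathbf{I}+\kappa\,\mathrm{diag}(a_1^2,\dots,a_p^2)}{m+1}.$$

Averaging over fixed samples $\mathbf{a}=\mathbf{x}_1,\dots,\mathbf{x}_n$ gives the main theorem of [4].

## 5. CONCLUSIONS

The compressive PCA theorem of [2] follows from differentiating one scalar fourth moment twice, summing over the measurement vectors, and applying the law of large numbers. No individual entry of the measurement matrix appears in the proof. The scalar identity is necessary as well as sufficient for the moment formula (6), and adding one term to it gives the kurtosis correction of [4].

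## APPENDIX

*Proof of Lemma 2:* Write $\mathbf{A}_n=\mathbf{U}_n\mathbf{D}_n\mathbf{U}_n^T$, where $\mathbf{D}_n$ is diagonal with nonincreasing entries and $\mathbf{U}_n$ is orthogonal with the given eigenvector $\mathbf{u}_n$ as its $j$-th column. The pairs $(\mathbf{U}_n,\mathbf{D}_n)$ are bounded, and every subsequential limit $(\mathbf{U},\mathbf{D})$ is an ordered eigendecomposition of $\mathbf{A}$. Since the $j$-th eigenvalue is simple, the $j$-th column of $\mathbf{U}$ is $\pm\mathbf{v}$. Hence $\min(\|\mathbf{u}_n-\mathbf{v}\|,\|\mathbf{u}_n+\mathbf{v}\|)\to0$. $\square$
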